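# Version Age of Information with $k$-Wise Independent Contact Mobility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hasan and Arafa studied disconnected and fully connected gossip networks of $n$ mobile nodes in which pairs meet according to mutually independent Poisson processes of equal rate. In their three mobility regimes, the version age normalized by the contact rate of a node is $O(\ln n)$. We determine how far this can be improved if the contact processes of any $k$ pairs remain exactly as in their model. Contacts are instantaneous, and they may be coordinated through shared randomness but not through the ages. For $1\le k\le\ln n$, the least normalized age is $\Theta(k)$ in both topologies and all three regimes. Thus, for any fixed $k$, the logarithm can be removed at no extra contact rate. In the other direction, the normalized age is $O(kn^{1/\lfloor k/2\rfloor})$ for $2\le k\le \ln n$, and in the disconnected network it can be $\Omega(n^{1/k}/\ln^5 n)$. It follows that $k=\Omega(\ln n)$ is necessary and sufficient to force a normalized age of $\Theta(\ln n)$. We also find the order of the optimal weighted sum of age and mobility cost.

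## I. Introduction

The Version Age-of-Information (VAoI) of a node counts the source updates that have not yet reached it. Yates [2] showed that it grows logarithmically with the number of nodes $n$ in a fully connected (FC) gossip network. In a disconnected (DC) network it grows linearly. Mobility can make up for missing links, as shown in [3] for nodes that exchange positions.

Hasan and Arafa [1] introduced *contact mobility*, in which each pair meets at rate $\lambda/f(n)$ and both members keep the fresher version. For $f(n)=n$, $c\ln n$ and $c$, and for both topologies, their Lemma 1 bounds the age by $O(f(n)\ln n/n)$. The analysis assumes that all the contact processes are mutually independent, as is customary for mobile networks [4]. This is a strong assumption. All contacts of a node come from one trajectory, and a fleet may follow a common plan. Measurements on a few pairs at a time cannot confirm it.

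This leads to our question: *if any $k$ pairs meet exactly as in [1], how much fresher, and how much staler, can the network be?* We show that the factor $\ln n$ can be lowered to order $\min\{k,\ln n\}$ and no further. We also show that it can be raised to a power of $n$ for fixed $k$, and we bound that power from both sides.

Other extensions of the gossip model treat time-varying topologies [5], a mobile drone [6] and non-Poisson updates on rings [7]. Constant age is obtained in [8] by age-aware gossiping. Our constructions ignore the ages and keep the exact law of every $k$ contact processes. We know of no earlier age bounds under this constraint.

The closest work concerns static random graphs. Alon and Nussboim [9] show that logarithmic independence preserves the connectivity of $G(n,p)$ for $p\ge C\ln n/n$. They also construct pairwise independent disconnected graphs from random vertex labels, and they plant subgraphs on fewer than $\sqrt n$ vertices. Doron, Murtagh, Vadhan and Zuckerman [10] extend the label construction to $k$-wise independent sampling from graphs of girth larger than $k$. Benjamini, Gurel-Gurevich and Peled [11] show that $k$-wise independent percolation on a tree can have an infinite cluster at any positive density.

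Two further steps are needed here. To lower the age, we plant a time-ordered tree on $2^{-O(k)}n$ nodes, by trading it against small trees with the same subgraph counts. To raise the age, we use vertex labels on the complete graph and cancel the correlations that they create on short cycles.

## II. System Model

We use the symmetric model of [1]. There is a source $0$ and a set of nodes $\mathcal N=\{1,\dots,n\}$. The source generates versions at rate $\lambda_e$ and pushes to each node at rate $\lambda/n$. In the FC network each node gossips to each other node at rate $\lambda/(n-1)$. The DC network has no gossip. All these processes are independent and Poisson.

Each pair in $\{0\}\cup\mathcal N$ also has a point process of contacts. At a contact, both members instantly adopt the fresher of their versions. The family of contact processes is a **$k$-wise independent pattern** if:

1. the processes of any $k$ or fewer pairs, over the whole time axis, are independent Poisson processes of rate $\lambda/f(n)$;
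2. the family is stationary, has no simultaneous contacts, and is independent of version generation, pushes and gossip.

The model of [1] is $k$-wise independent for every $k$. We assume $0<f(n)\le n$, which covers its three regimes for large $n$. In every pattern, each node has total contact rate
$$\rho=n\lambda/f(n).$$

Let $\Delta_i(t)$ be the version age of node $i$, with $\Delta_i(0)=0$. The average age and the **normalized age** are
$$\tilde v_i=\lim_{t\to\infty}\mathbb E[\Delta_i(t)],\qquad \tau_i=\rho\,\tilde v_i/\lambda_e .$$
All six cases of [1, Lemma 1] then read $\tau_i=O(\ln n)$.

Throughout, $\kappa=\min\{k,\lceil\ln n\rceil\}$ and $n$ exceeds an absolute constant. The implied constants in the theorems are absolute, so $k$ may grow with $n$.

## III. Path Framework & Main Results

The recursion of [1] needs the age vector to be Markov, which may now fail. We use time-ordered paths instead, as in the first passage percolation approach of [12].

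A *chain* from $u$ to $v$ is a sequence of pushes, gossip messages or contacts, at increasing times, that can carry information from $u$ to $v$. Let $T_i$ be the least $t$ such that $[-t,0]$ contains a chain from the source to $i$.

**Proposition 1.** *For every pattern, $\tilde v_i=\lambda_e\mathbb E[T_i]$.*

*Proof.* A node holds the version that the source had at the start of the latest-starting chain that has reached it. Version generation is independent of the chains. By stationarity, $\mathbb E[\Delta_i(t)]=\lambda_e\mathbb E[\min\{T_i,t\}]$. Let $t\to\infty$. ∎

Our main result gives the order of the least possible age.

**Theorem 1.** *Let $k\ge1$. In both the DC and FC networks:*

*(a) every $k$-wise independent pattern has $\tau_i\ge\kappa/40$ at every node;*

*(b) some $k$-wise independent pattern has $\tau_i=O(\kappa)$ at every node.*

Part (a) shows that the six bounds of [1] are tight under mutual independence. By part (b), for any fixed $k$ the ages $\ln n$, $(\ln n)^2/n$ and $\ln n/n$ improve to order $1$, $\ln n/n$ and $1/n$, respectively. The pattern in (b) needs a common clock and shared randomness.

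The proofs of all theorems are in the Appendix.

## IV. Worst-Case Age Scaling

We next ask what $k$-wise independence guarantees when the pattern is not ours to choose.

**Theorem 2.** *Let $r=\lfloor\kappa/2\rfloor+1$ if $f(n)=n$, and $r=\max\{1,\lfloor\kappa/2\rfloor\}$ otherwise. In both networks, every $k$-wise independent pattern has $\tau_i=O(r\,n^{1/r})$ at every node.*

**Theorem 3.** *Let $g=1$ for the DC network and $g=1+f(n)$ for the FC network.*

*(a) For every $k\ge2$, some $k$-wise independent pattern has, at every node,*
$$\tau_i=\Omega\!\left(\frac{(n/g)^{1/k}}{\ln^5n}\right).$$

*(b) In the DC network with $f(n)=n$, Theorem 2 is tight for $k\le3$. Some pattern has $\tau_i=\Omega(n)$ at every node for $k=1$, and some pattern has $\tau_i=\Omega(\sqrt n)$ at every node for $k=2,3$.*

### A. Limited Independence vs. Mutual Independence

For the DC network with $f(n)=n$, the results are as follows.

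| Independence | Least $\tau_i$ | Largest $\tau_i$ |
|---|---|---|
| $k=1$ | $\Theta(1)$ | $\Theta(n)$ |
| $k=2,3$ | $\Theta(1)$ | $\Theta(\sqrt n)$ |
| $4\le k\le\ln n$ | $\Theta(k)$ | $\Omega(n^{1/k}/\ln^5n)$ and $O(kn^{1/(\lfloor k/2\rfloor+1)})$ |
| $k\ge\ln n$ | $\Theta(\ln n)$ | $\Theta(\ln n)$ |

**Corollary 1.** *In either network, all $k$-wise independent patterns have $\tau_i=\Theta(\ln n)$ if and only if $k=\Omega(\ln n)$.*

Sufficiency follows from Theorems 1(a) and 2, and necessity from Theorem 1(b).

For $k\le\ln n/(7\ln\ln n)$, Theorem 3(a) shows that even the upper bound $\tau_i=O(\ln n)$ can fail in five of the six cases of [1]. The exception is the FC network with $f(n)=n$, where gossip alone gives this bound [2].

## V. Mobility Cost Optimization

The cost in [1] is $J_\alpha(\lambda)=\alpha\tilde v_1+(1-\alpha)\lambda$, with $\alpha\in(0,1)$. It charges for the rate $\lambda$ and not for coordination. By Theorem 1, the infimum of $\tilde v_1$ at rate $\lambda$ has order $K/\lambda$, where $K=\lambda_e\kappa f(n)/n$. Minimizing over $\lambda$ and over $k$-wise independent patterns gives
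$$\inf J_\alpha=\Theta\!\left(\sqrt{\alpha(1-\alpha)\,\lambda_e\,\kappa f(n)/n}\right)$$
in both networks. Compared with mutual independence, the optimal cost falls by a factor of order $\sqrt{\ln n/\kappa}$.

## VI. Conclusion

When the contacts of any $k$ pairs are independent and Poisson, the least normalized age is $\Theta(\min\{k,\ln n\})$. The logarithmic law of [1] is forced exactly when $k=\Omega(\ln n)$.

Two gaps remain on the worst-case side. For the DC network with $f(n)=n$ and fixed $k\ge4$, we only place the exponent of the largest age between $1/k$ and $1/(\lfloor k/2\rfloor+1)$. Also, the independence needed in the DC network for the upper bound $O(\ln n)$ alone is only placed between the orders $\ln n/\ln\ln n$ and $\ln n$.

## Appendix

We rescale time so that $\rho=1$. Then each pair meets at rate $1/n$, we have $\lambda=f(n)/n\le1$, and $\tau_i=\mathbb E[T_i]$. Write $N=n+1$.

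Each construction specifies the contacts on one finite *frame*, so that any $k$ pairs have independent Poisson processes there. Concatenating independent frames and shifting time by a uniform fraction of a frame then gives a $k$-wise independent pattern.

### A. Lower Bound: Proof of Theorem 1(a)

If $T_i\le t$, there is a chain in $[-t,0]$ from the source to $i$ that repeats no vertex. Its hops use distinct pairs.

The total rate of transmissions into a node from the other nodes is at most $2$, and the rate from the source is at most $2/n$. Along a fixed path with $j\le\kappa$ hops, the processes are independent. The expected number of chains along it is therefore the product of the rates times $t^j/j!$.

Hence the expected number of such $j$-hop chains from the source to $i$ is at most $(2t)^j/(n\,j!)$ for $j\le\kappa$. A longer chain ends with $\kappa$ hops that avoid the source, and the expected number of such endings is at most $(2t)^\kappa/\kappa!$. Thus
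$$\Pr(T_i\le t)\le\frac{e^{2t}}n+\left(\frac{2et}{\kappa}\right)^{\kappa}.$$
At $t=\kappa/20$ this is at most $1/2$, so $\tau_i\ge\kappa/40$. ∎

### B. A Fresh Pattern: Proof of Theorem 1(b)

We use contacts only, so the proof covers both networks.

First consider mutually independent contacts. When $j$ of the $N$ points are informed, the next is informed at rate $j(N-j)/n$ and is uniform among the rest. The expected time for information held by $m\le n/2$ points to reach a given other point is therefore
$$\sum_{j=m}^{n}\frac{N-j}{N-m}\cdot\frac{n}{j(N-j)}\le2\left(1+\ln\frac nm\right).\tag{1}$$

Taking $m=1$ proves the claim for $k>\varepsilon\ln n$, for any fixed $\varepsilon>0$. So assume $k\le\varepsilon\ln n$, and put
$$h=\lfloor\log_2n\rfloor-\Lambda k,\qquad m=2^h .$$
Below, $C$ denotes absolute constants that do not depend on $\Lambda$ or $\varepsilon$. We choose the integer $\Lambda$ large, and then $\varepsilon$ so small that $h\ge1$ and $C^k\le n^{1/100}$.

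**Step 1: A layered description of contacts.** A *layered graph* has vertices in layers $0,\dots,2h$ and edges only between consecutive layers. All isomorphisms and embeddings preserve layers. Define
$$d(j)=\min\{j,2h-j\},\qquad a_j=2^{-d(j)/(4k)} .$$
Then $\sum_{j=1}^{2h}a_j\le16k$. Let $\Gamma$ be the random layered graph on $\mathcal N\times\{0,\dots,2h\}$ in which each edge between layers $j-1$ and $j$ is present independently with probability $a_j/n$.

Take consecutive time slots $1,\dots,2h$, with lengths $\ell_j$ given by $1-e^{-\ell_j/(2n)}=a_j/n$. Since $\ell_j\le4a_j$, their total length is at most $64k$.

A layered graph on this vertex set generates contacts as follows. An edge from $(u,j-1)$ to $(v,j)$ with $u\ne v$ is *owned* by the pair $\{u,v\}$. If present, it gives that pair an independent Poisson process of rate $1/(2n)$ on slot $j$, conditioned to be nonempty. An edge with $u=v$ gives nothing, and $u$ simply keeps its version.

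Each pair owns two potential edges per slot, so $\Gamma$ generates mutually independent Poisson processes of rate $1/n$. Any path through increasing layers carries information.

**Step 2: A trade between trees.** Let $\mathcal T$ consist of two complete binary trees of height $h$ with a common root in layer $h$. One has its $m$ leaves, the *inputs*, in layer $0$. The other has its $m$ leaves, the *outputs*, in layer $2h$. Every input is joined to every output through increasing layers. The maximum degree is $4$, and layer $j$ has $m2^{-d(j)}$ vertices.

A *type* is an isomorphism class of subtrees of $\mathcal T$ with at most $k$ edges, including single vertices. For a type $F$, let $d(F)=d(j)$, where $j$ is its lowest layer.

Each vertex lies in at most $C^k$ such subtrees, since each is traced by a walk of length at most $2k$. The automorphisms of $\mathcal T$ are transitive on each layer, so there are at most $C^k\ln n$ types.

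Write $\operatorname{inj}(A,G)$ for the number of embeddings of $A$ in $G$ as a subgraph, not necessarily induced.

**Lemma 1.** *There are integers $z_F$, indexed by types, with*
$$\sum_{F:\,d(F)=d}|z_F|\le C^km2^{-d}\quad\text{for all }d,\tag{2}$$
*and with the following property. Let $P$ be the disjoint union of $\max\{z_F,0\}$ copies of each $F$. Let $P'$ be the disjoint union of $\mathcal T$ and $\max\{-z_F,0\}$ copies of each $F$. Then*
$$\operatorname{inj}(A,P\sqcup R)=\operatorname{inj}(A,P'\sqcup R)\tag{3}$$
*for every layered graph $R$ and every layered graph $A$ with at most $k$ edges.*

*Proof.* For a subtree $S$ with $e(S)\le k$ edges, let $\partial S$ be the set of vertices outside $S$ that are adjacent to it. Define
$$c_S=\sum_{B\subseteq\partial S,\ |B|\le k-e(S)}(-1)^{|B|}.$$

Fix a subtree $S_0$ with at most $k$ edges. In $\sum_{S\supseteq S_0}c_S$, group the terms by the subtree $S'$ spanned by $S\cup B$. For a given $S'\supseteq S_0$, the set $B$ ranges over all sets of leaves of $S'$ outside $S_0$. Such a leaf exists unless $S'=S_0$, so all other groups cancel. Thus $\sum_{S\supseteq S_0}c_S=1$.

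Applying this to the image of each embedding gives, for connected $A$ with at most $k$ edges,
$$\operatorname{inj}(A,\mathcal T)=\sum_Sc_S\operatorname{inj}(A,S).$$
Put $z_F=\sum_{S\cong F}c_S$. Since $|c_S|\le2^{4(k+1)}$, (2) holds. Embedding numbers of connected graphs add over disjoint unions, so (3) holds for connected $A$.

The disconnected case is a classical argument going back to Whitney [13]. For $A=A_1\sqcup A_2$,
$$\operatorname{inj}(A_1,G)\operatorname{inj}(A_2,G)=\operatorname{inj}(A,G)+\sum_{A'}\operatorname{inj}(A',G).$$
Here $A'$ runs over the graphs obtained by identifying a nonempty set of vertices of $A_1$ one-to-one with vertices of $A_2$ in the same layers. Each $A'$ has at most $k$ edges and fewer components than $A$. Induction gives (3). ∎

Taking $A$ to be one vertex shows that $P$ and $P'$ have equally many vertices in each layer.

**Step 3: Finding $P$ in $\Gamma$.** Let $X_F$ count the components of $\Gamma$ of type $F$, and let $F$ have $e\le k$ edges. Then $F$ has at most $(k+1)4^k$ automorphisms. Each of its edges has $a_j\ge2^{-(d(F)+k)/(4k)}$, and at most $2n(k+1)$ potential edges touch a copy of it. Hence
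$$\mathbb E[X_F]\ge\frac{(n/2)^{e+1}}{(k+1)4^k}\cdot\frac{2^{-(d(F)+k)/4}}{n^{e}}\left(1-\frac1n\right)^{2n(k+1)}\ge C^{-k}n\,2^{-d(F)/4}.$$
This is at least $C^{-k}n^{3/4}$.

Let $M_F=4|z_F|+\lceil n^{2/3}\rceil$. By (2) and $m\le n2^{-\Lambda k}$, our choice of $\Lambda$ and $\varepsilon$ ensures
$$\mathbb E[X_F]\ge2M_F,\qquad (k+1)\sum_FM_F\le\frac{n}{4(k+1)}.\tag{4}$$

Changing one edge changes $X_F$ by at most $2$. The Efron–Stein inequality [14, Thm. 3.1] then bounds $\operatorname{Var}X_F$ by four times the sum of the edge probabilities, which is at most $64kn$. By Chebyshev's inequality, $\Pr(X_F<M_F)=O(kn^{-1/3})$.

For each type, *mark* $\min\{X_F,M_F\}$ components of that type, chosen uniformly at random. Call a marked component *clean* if none of its vertices $(u,j)$ shares its node $u$ with another marked vertex. Let $X'_F$ count the clean components of type $F$.

The law of the marked graph is invariant under permuting the nodes separately in each layer. To estimate $X'_F$, we may therefore fix a marked graph with $X_F\ge M_F$ and apply independent uniform permutations to its layers. Two vertices then share a node with probability at most $1/n$. By (4), each marked component is clean with probability at least $3/4$, so $\mathbb E[X'_F]\ge3M_F/4$.

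A transposition within a layer affects two nodes, and each node carries at most one vertex of a clean component. So a transposition changes $X'_F$ by at most $2$. Revealing the images of the marked vertices one at a time gives a martingale with at most $n$ increments, each bounded by $2$. Hence $\operatorname{Var}X'_F\le4n$, and $\Pr(X'_F<M_F/4)=O(n^{-1/3})$.

A union bound over types shows that, with probability at least $1/2$,
$$X'_F\ge|z_F|\quad\text{for all }F.\tag{5}$$

**Step 4: Making the trade.** Let $U$ be the vertex set of the clean components, and let $\Phi=\Gamma[U]$. If (5) holds, then $\Phi\cong P\sqcup R$ for some $R$. In that case, replace $\Phi$ by a uniformly random copy of $P'\sqcup R$ on $U$. Otherwise change nothing. Call the result $\Gamma'$.

**Lemma 2.** *The edges owned by any $k$ pairs have the same joint law in $\Gamma'$ as in $\Gamma$.*

*Proof.* Condition on $U$, on $\Gamma-U$, and on the isomorphism class of $\Phi$. These data determine whether (5) holds, and we may assume that it does.

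A layer-preserving permutation of $U$ preserves the law of the marked graph. It also preserves the set of marked vertices, so it maps clean components to clean components and leaves the other marked components unclean. It therefore preserves the conditioning data. It follows that $\Phi$ is conditionally a uniformly random copy of $P\sqcup R$ on $U$.

Let $A$ be a graph formed by at most $k$ potential edges inside $U$. A uniform copy of a graph $G$ on $U$ contains $A$ with probability $\operatorname{inj}(A,G)$ divided by the number of layer-preserving injections of $V(A)$ into $U$. By (3), this probability is the same before and after the trade. By inclusion–exclusion, any $k$ edge indicators inside $U$ keep their joint law.

Distinct vertices of $U$ have distinct nodes. So $k$ pairs own at most $k$ potential edges inside $U$. All other edges are fixed by the conditioning and are unchanged. ∎

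**Step 5: The frame.** Let $t_*=4(1+\ln(n/m))=O(k)$. The frame has three independent phases:

1. mutually independent contacts for time $t_*$;
2. the contacts generated by $\Gamma'$, together with independent Poisson contacts of the source;
3. mutually independent contacts for time $t_*$.

Its length is $O(k)$. By Lemma 2, any $k$ pairs have independent Poisson processes on it.

With probability at least $1/2$, the trade places $\mathcal T$ in $\Gamma'$. Given this, (1) and Markov's inequality show that phase 3 carries information from some output to $i$ with probability at least $1/2$. By time reversal, phase 1 independently contains a chain from the source to some input with probability at least $1/2$.

Each frame therefore contains a chain from the source to $i$ with probability at least $1/8$, independently of other frames. So $\mathbb E[T_i]$ is at most nine frame lengths. ∎

### C. Upper Bound: Proof of Theorem 2

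Direct contacts with the source give
$$\Pr(T_i>t)\le e^{-t/n}.\tag{6}$$
This settles $r=1$, so let $r\ge2$.

Split $[-t,0]$ into $r$ equal slots, and suppose $b=t/(2r)\ge4$. Give each contact an independent fair direction. Let $Y_j(u,v)$ count the contacts directed from $u$ to $v$ in slot $j$; it is Poisson with mean $b/n$. Let the $Y_j(u,u)$ be auxiliary independent Poisson variables with the same mean. If $f(n)=n$, let $Y_1(0,v)$ instead count the pushes to $v$ in slot $1$, each retained with probability $1/2$.

With $u_0=0$ and $u_r=i$, define
$$Z=\sum_{u_1,\dots,u_{r-1}\in\mathcal N}\ \prod_{j=1}^rY_j(u_{j-1},u_j).$$
If $Z>0$, then $T_i\le t$. Each term of $Z^2$ involves the contacts of at most $\kappa$ pairs. We may thus compute two moments as if all the $Y_j(u,v)$ were independent.

Using $\mathbb E[Y^2]=(b/n)^2(1+n/b)$, we get
$$\frac{\mathbb E[Z^2]}{(\mathbb E Z)^2}=\sum_{A\subseteq\{1,\dots,r\}}(n/b)^{|A|}\,n^{-\iota(A)},$$
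where $\iota(A)$ counts the positions among $1,\dots,r-1$ touched by the hops in $A$.

The full set contributes $n/b^r$. Any other $A$ contributes $b^{-|A|}n^{-\gamma}$, where $\gamma$ counts its maximal runs that contain neither $1$ nor $r$. Summing over the initial run, the final run and the inner runs bounds these terms by
$$\left(\frac b{b-1}\right)^2\sum_{\gamma\ge0}\left(\frac{r}{n(b-1)}\right)^\gamma\le\frac{b^2}{(b-1)(b-2)}\le1+\frac8b .$$
Therefore
$$\Pr(T_i>t)\le\mathbb E\left[(1-Z/\mathbb EZ)^2\right]\le\frac n{b^r}+\frac8b.\tag{7}$$

Let $t_0=8rn^{1/r}$. Integrating (7) gives, for any $t_1>0$,
$$\mathbb E[T_i]\le2t_0+16r\max\{0,\ln(t_1/t_0)\}+\int_{t_1}^\infty\Pr(T_i>t)\,dt.\tag{8}$$

If $\kappa<8$, take $t_1=n\ln n$. By (6), the last two terms of (8) are $O(\ln n)$.

If $\kappa\ge8$, let $r'=\lfloor\kappa/4\rfloor$. Form $Z_1$ and $Z_2$ with $r'$ hops on the two halves of $[-t,0]$. Each term in the expansion of
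$$(1-Z_1/\mathbb EZ_1)^2(1-Z_2/\mathbb EZ_2)^2$$
involves at most $\kappa$ pairs, so the expectation factors as it does under mutual independence. For $t\ge t_1:=16r'n^{1/(r'-1)}$, (7) then gives $\Pr(T_i>t)\le(36r'/t)^2$. The integral in (8) is $O(r)$. Since $r'\le r\le6(r'-1)$, the middle term is $O(r+\ln n)$.

Finally, $\ln n\le rn^{1/r}$, which completes the proof. ∎

### D. Stale Patterns: Proof of Theorem 3

Consider a frame of length $w$, and put $p=1-e^{-w/n}$. Let $G$ be a random graph on $\{0\}\cup\mathcal N$ whose edges are $k$-wise independent with probability $p$. Give each edge of $G$ an independent Poisson process of rate $1/n$ on the frame, conditioned to be nonempty. Give the other pairs no contacts. This defines a $k$-wise independent pattern.

**Lemma 3.** *Suppose that the $N$ points have independent uniform labels in $\{1,\dots,Q\}$, where $w\ge1$ and $16gw\le Q\le n$. If, with probability at least $1/2$, no edge of $G$ joins different labels, then $\tau_i\ge w/8$ for every $i$.*

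*Proof.* The label class of $i$ contains the source with probability $1/Q\le1/16$. Each node receives pushes and gossip at total rate at most $g/n$. The expected number received by the class during a frame is thus at most $(1+n/Q)gw/n\le1/8$.

So, with probability at least $1/4$, the frame containing time $0$ has no chain from the source to $i$. This holds conditionally on the elapsed part of that frame, whose mean is $w/2$. ∎

**Proof of (a).** Put $w=(n/g)^{1/k}/\ln^5n$. If $w<1$, Theorem 1(a) suffices. So assume $w\ge1$, which forces $k\le\ln n$. Set
$$s=\lceil8k\ln N\rceil,\quad L=ks,\quad\theta=\frac1{2L},\quad Q=\lceil16gw\rceil,\quad D=\frac{Np}\theta .$$
Then $L\le10\ln^3n$ and $1\le D\le4Lw$. Since $3(k+1)\le4.5k$, for large $n$ we have
$$\frac{kL^2QD^{k-1}}{N}\le\frac{17k(4L)^{k+1}}{(\ln n)^{5k}}\le\frac1e.\tag{9}$$
In particular, $Q\le n$ and $DQ/N\le1$.

**Step 1: A graph with too many cycles.** Draw the labels. Form $H$ by joining each pair with equal labels independently with probability $DQ/N$. For an edge set $A$, let $\beta(A)$ be the dimension of its cycle space. The labels agree along all edges of $A$ with probability $Q^{\beta(A)-|A|}$, so
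$$\Pr(A\subseteq H)=(D/N)^{|A|}Q^{\beta(A)}.\tag{10}$$
We will thin $H$ so as to cancel the factor $Q^{\beta(A)}$.

Relate two edges of $H$ if they lie on a common cycle of length at most $k$. Call the classes of the generated equivalence relation *clusters*. Call $H$ *good* if every cluster has at most $L$ edges.

Let $S$ be a nonempty proper connected subset of a cluster. Some cycle of length at most $k$ has edges both in and outside $S$. It contains an *ear*: a path of $j\le k-1$ new edges, with distinct endpoints in $V(S)$ and its other vertices outside $V(S)$. Adding an ear raises $\beta$ by one.

In a cluster with more than $L$ edges, we can therefore start from one edge and add $s$ ears in turn. An ear with $j$ edges has at most $L^2N^{j-1}$ choices and multiplies (10) by $Q(D/N)^j$. By (9),
$$\delta:=\Pr(H\text{ is not good})\le N^2\left(\frac{kL^2QD^{k-1}}N\right)^{s}\le N^{-7k}.$$

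**Step 2: Cancelling the cycles.** Let $\psi(A)=\theta^{|A|}Q^{-\beta(A)}$. For a cluster $K$ of a good $H$ and for $A\subseteq K$, define
$$\pi_K(A)=\sum_{B\subseteq K\setminus A}(-1)^{|B|}\psi(A\cup B).$$
Since $\psi(A\cup B)\le\theta^{|B|}\psi(A)$, we have
$$\pi_K(A)\ge\psi(A)\left(2-(1+\theta)^L\right)\ge0 .$$
By Möbius inversion, $\pi_K$ is a probability distribution on subsets of $K$, and a sample from it contains $A$ with probability $\psi(A)$.

If $H$ is good, let $G_0$ be the union of independent samples from the $\pi_K$. Otherwise let $G_0$ be empty. No edge of $G_0$ joins different labels.

If $A\subseteq H$ and $|A|\le k$, every cycle of $A$ lies within one cluster, so $\beta(A)=\sum_K\beta(A\cap K)$. Hence $\Pr(A\subseteq G_0\mid H)=\psi(A)$ for good $H\supseteq A$. By (10), $\psi(A)\Pr(A\subseteq H)=p^{|A|}$. Therefore
$$\left|\Pr(A\subseteq G_0)-p^{|A|}\right|\le\delta\qquad\text{for }|A|\le k.\tag{11}$$

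**Step 3: Exact independence.** We remove the remaining error by mixing, following the idea of [15]. Let $\chi_A(G)=\prod_{e\in A}(\mathbf 1\{e\in G\}-p)$ and $\epsilon_A=\mathbb E[\chi_A(G_0)]$. By (11), $|\epsilon_A|\le2^k\delta$ for $1\le|A|\le k$. Consider the function
$$1-\sum_{1\le|A|\le k}\frac{\epsilon_A\,\chi_A}{(p(1-p))^{|A|}} .$$
Since $p(1-p)\ge1/(6N)$, the sum has absolute value at most $N^{2k}(12N)^k\delta\le1$. The function is thus a probability density with respect to independent edges of probability $p$. By orthogonality of the $\chi_A$, a graph $G_1$ with this density has $\mathbb E[\chi_A(G_1)]=-\epsilon_A$.

Let $G$ be $G_0$ or $G_1$ according to an independent fair coin. Then $\mathbb E[\chi_A(G)]=0$ for $1\le|A|\le k$, so the edges of $G$ are exactly $k$-wise independent with probability $p$. Lemma 3 gives $\tau_i\ge w/8$. ∎

**Proof of (b).** For $k=1$, take $w=n$. Let $G$ be complete with probability $p$ and empty otherwise. With probability $e^{-2}$, a frame has no contacts and no push to $i$. Thus $\tau_i\ge e^{-2}n/2$.

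For $k=2,3$, let $Q=\lceil4\sqrt n\rceil$ and choose $w$ so that $p=1/(2Q)$. Then $n/(2Q)\le w\le n/Q$, so $16w\le Q$. By continuity, we can choose $a\in(0,1)$ with
$$a^3+3a(1-a)^2=\frac1{2Q}.$$

Give each point an independent uniform label in $\{1,\dots,Q\}$ and an independent fair bit. Join pairs with equal labels independently, with probability $a$ if their bits agree and $1-a$ otherwise. Join no other pairs.

Given the label and bit of one endpoint, an edge is present with probability $p$. Removing leaves one at a time shows that every forest $A$ is present with probability $p^{|A|}$. A triangle is present with probability
$$\frac{a^3+3a(1-a)^2}{4Q^2}=p^3 .$$
Any three edges form a forest or a triangle, so the edges are $3$-wise independent. Lemma 3 gives $\tau_i\ge w/8=\Omega(\sqrt n)$. ∎
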